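\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\newcommand{\lbq}{\mathrm{lb}_q}
\newcommand{\lbp}{\mathrm{lb}_+}
\newcommand{\floc}{f_{\mathrm{loc}}}
\newcommand{\maxJ}{{\overline J}}
\newcommand{\K}{\mathbf K}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Convergence rates for sparse sums-of-squares hierarchies\\ without the running intersection property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known convergence rates for the moment-sum-of-squares hierarchy with correlative sparsity assume the running intersection property. We determine what remains without it. The hierarchy then converges to the optimum over locally consistent measures. If the constraints $g\geq0$ are replaced by $g\geq -t$, its distance to this limit at order $r$ is $O(r^{-1/(d+1)})$, both for almost every $t$ and on average over $t$, where $d$ is the largest number of variables shared by two cliques. For every $d$, the exponent in the average is optimal in the worst case. At a prescribed $t$ no rate survives: on every sparsity pattern that violates the running intersection property, the hierarchy can converge to the true minimum arbitrarily slowly. With four variables and rational data, its limit can be any left-computable real number, and it is undecidable whether a strictly positive polynomial has a sparse certificate.
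\end{abstract}

\tableofcontents

\section{Introduction}

This work asks how fast the sparse sums-of-squares hierarchy converges when its groups of variables form cycles. Let $J_1,\dots,J_\ell$, $\ell\geq 2$, be sets covering $\{1,\dots,n\}$. We call them \emph{cliques}, and we call their collection a \emph{pattern}. Each clique carries a polynomial $f_j$ and a finite set $\mathbf g_j$ of polynomials, all in the variables $x_{J_j}$. For a \emph{slack} $t\geq0$, put
\[S_j^t=\{x\in[-1,1]^{J_j}: g(x)+t\geq0\text{ for all }g\in\mathbf g_j\}\]
and consider the problem
\[f_{\min}(t)\coloneqq\min\{f(x): x_{J_j}\in S_j^t\text{ for all }j\},\qquad f=f_1+\dots+f_\ell .\]
The usual problem is the one with $t=0$, and we always assume that it is feasible. The sparse version \cite{waki,lasserre06} of Lasserre's hierarchy \cite{lasserre01} produces the lower bounds
\[\lbq(r,t)=\sup\{\lambda\in\R: f-\lambda\in\mathcal Q^t_{r,1}+\dots+\mathcal Q^t_{r,\ell}\},\]
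where the truncated quadratic module $\mathcal Q^t_{r,j}$ consists of the polynomials
\[\sigma_0+\sum_{i\in J_j}\sigma_i\,(1-x_i^2)+\sum_{g\in\mathbf g_j}\sigma_g\,(g+t)\]
in which the multipliers are sums of squares (SOS) in $x_{J_j}$ and every term has degree at most $2r$. Let $\lbp(r,t)$ be the bound obtained when $\mathcal Q^t_{r,j}$ is replaced by \emph{all} polynomials in $x_{J_j}$ of degree at most $2r$ that are nonnegative on $S_j^t$. The sparse preordering (Schm\"udgen-type) bound lies between the two. We prove our upper estimates of the error for $\lbq$ and our lower estimates for $\lbp$, so each of them holds for all three hierarchies.

For the dense hierarchy, polynomial rates on general domains were obtained in \cite{baldi,hkvz}, and the optimal worst-case rates were recently announced, with formal proofs, in \cite{optimal}. For the sparse hierarchy, convergence to $f_{\min}$ was proved in \cite{lasserre06,grimm}, and tightness was characterized in \cite{nqtz}. Korda, Magron and R\'ios-Zertuche \cite{kmr} gave polynomial rates whose exponents involve the size of the cliques instead of $n$; see Table~\ref{tab:rates}. The convergence theorems, these rates, and the sparse rates surveyed in \cite{optimal} all assume the running intersection property (RIP).

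\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
\bf pattern&\bf domain&\bf distance to the limit&\bf certificate&\bf ref.\\
\hline
dense&Archimedean&$O(\log^4r/r^2)$&quadratic module&\cite{optimal}\\
RIP&$[-1,1]^n$&$O(r^{-2/(\maxJ+3)})$&preordering&\cite{kmr}\\
RIP&Archimedean&$O(r^{-c})$&quadratic module&\cite{kmr}\\
arbitrary&almost every slack&$O(r^{-1/(d+1)})$&both&Cor.~\ref{cor:rates}\\
arbitrary&mean over the slack&$\Theta(r^{-1/(d+1)})$, worst case&both&Cor.~\ref{cor:rates}, Thm.~\ref{thm:sharp}\\
any without RIP&prescribed slack&arbitrarily slow&both&Thm.~\ref{thm:slow}\\
\hline
\end{tabular}
\caption{Rates of convergence. Here $\maxJ$ is the size of the largest clique, $d$ is the size of the largest intersection of two cliques, and $c>0$ depends on the problem.}
\label{tab:rates}
\end{table}

The RIP can always be enforced by enlarging the cliques, but this may make the semidefinite programs too large, and patterns without it are in use \cite{niedemmel,lefranc}. It is well known that locally consistent measures then need not come from a global one \cite{vorobev,fantuzzi}, so the hierarchy may stop short of $f_{\min}$. Its limit is the value of the local consistency relaxation familiar from graphical models \cite{wald}. For that relaxation, a rate in the degree was obtained in \cite{bauermeister} for pairwise metric costs, with no constraints coupling the variables. We are not aware of earlier work on the following question.

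\begin{quote}
\emph{Is the running intersection property needed only to identify the limit of the sparse hierarchy, or is it also responsible for the existence of a rate?}
\end{quote}

We show that it is responsible for the rate, even among problems whose hierarchy does converge to $f_{\min}$. On the other hand, slow convergence is exceptional. For almost every slack there is a polynomial rate on every pattern, with an exponent that depends only on the size of the overlaps. No constraint qualification or \L{}ojasiewicz exponent is involved.

The statements are in Section~\ref{sec:results}, following the notation fixed in Section~\ref{sec:notations}.

\subsection{Notations}\label{sec:notations}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. For a multi-index $I$, $|I|$ is the sum of its entries. For a polynomial $p=\sum_Ic_Ix^I$ we set
\[L(p)=\sum_I|I|\,|c_I|,\]
which bounds the Lipschitz constant of $p$ on $[-1,1]^n$ for the maximum norm. The pattern enters our estimates through $\ell$ and
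\[\maxJ=\max_j|J_j|,\qquad d=\max\Big(1,\max_{j\neq k}|J_j\cap J_k|\Big).\]
We call $d$ the \emph{overlap}. The data enter through
\[F=\sum_jL(f_j),\qquad \Lambda=\max\Big(1,\max_j\max_{g\in\mathbf g_j}L(g)\Big),\]
and an integer $D\geq1$ bounding the degrees of the $f_j$ and of the constraints. An equation $p=0$ stands for the two constraints $\pm p\geq0$, so with slack $t$ it reads $|p|\leq t$. Inequalities between vectors are entrywise. The Dirac measure at $x$ is $\delta_x$, the image of a measure $\mu$ under a map $\phi$ is $\phi_*\mu$, and $T_m$ is the Chebyshev polynomial of degree $m$.

\subsection{Results}\label{sec:results}

\begin{definition}
A pattern has the \emph{running intersection property} if its cliques can be ordered so that, for each $j\geq2$, the set $J_j\cap(J_1\cup\dots\cup J_{j-1})$ lies in some $J_k$ with $k<j$.

A family of probability measures $\mu_j$ on $S_j^t$, $1\leq j\leq \ell$, is \emph{consistent} if $\mu_j$ and $\mu_k$ have the same marginal on $J_j\cap J_k$ for all $j,k$. It is \emph{consistent up to degree $2r$} if these marginals have the same moments of degree at most $2r$. Its \emph{cost} is $\sum_j\int f_j\,d\mu_j$. The least cost of a consistent family is denoted by $\floc(t)$.
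\end{definition}

By Lemma~\ref{lem:duality} below,
\begin{equation}\label{eq:chain}
\lbq(r,t)\leq\lbp(r,t)\leq\floc(t)\leq f_{\min}(t).
\end{equation}
Under the RIP every consistent family consists of the marginals of a single measure \cite[Lemma 6.4]{lasserre06}, and then $\floc=f_{\min}$.

\subsubsection{Sparse Putinar-type representation on arbitrary patterns}

\begin{theorem}\label{thm:upper}
For every pattern, every $t\geq0$ and every $0<\varepsilon\leq1$, we have
\[\lbq(r,t)\geq\floc(t+\varepsilon)-\varepsilon F\]
as long as
\[r\geq D+\frac{C}{\varepsilon^{d+1}},\qquad C=4\maxJ(\ell+\maxJ)\,\ell^2\,(11\Lambda)^{d+1}.\]
\end{theorem}

\begin{corollary}\label{cor:rates}
For every pattern and every $t\geq 0$, $\lbq(r,t)\to\floc(t)$ as $r\to\infty$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item For almost every $t\geq0$, $\floc(t)-\lbq(r,t)=O(r^{-1/(d+1)})$.
\item For $r\geq C+D$,
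\[\int_0^1\big(\floc(t)-\lbq(r,t)\big)\,dt\leq3F\Big(\frac C{r-D}\Big)^{1/(d+1)}.\]
\item Under the RIP, for every $t\geq 0$ there is $c>0$ with $f_{\min}(t)-\lbq(r,t)=O(r^{-c})$.
\end{enumerate}
\end{corollary}

The identification of the limit is a standard consequence of duality, and (iii) is the qualitative form of the result of \cite{kmr}. We include both for comparison. The exponent $d+1$ cannot be lowered in Theorem~\ref{thm:upper} or in (ii):

\begin{theorem}\label{thm:sharp}
Let $d\in\N$.
\begin{enumerate}[label=(\roman*)]
\item There are a constant $c>0$ and a pattern with overlap $d$, $\ell=5d+1$ and $\maxJ=6d$ with the following property. For every $r\in\N$ there are constraints of degree at most two, with $\Lambda\leq d+8$, such that for $f=-x_1^2$ we have $\floc(0)=f_{\min}(0)=0$ and
\[\lbp(r,t)\leq-\tfrac14,\qquad\floc(t)\geq-\tfrac18\qquad\text{for all }0\leq t\leq c\,r^{-1/(d+1)}.\]
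\item For every $\beta>1/(d+1)$ there are $c>0$ and a single problem with overlap $d+1$ such that $\int_0^1(\floc(t)-\lbp(r,t))\,dt\geq c\,r^{-\beta}$ for all $r\geq2$.
\end{enumerate}
\end{theorem}

These statements are proved in Sections~\ref{sec:upperproof} and~\ref{sec:sharpproof}.

\paragraph{Discussion.}
On the pattern of Theorem~\ref{thm:sharp}(i), the worst mean error over quadratic data with $\Lambda\leq d+8$ and $F\leq2$ is therefore $\Theta(r^{-1/(d+1)})$, with no logarithmic factor. If the constant may depend arbitrarily on the problem, the best exponent for overlap $d\geq2$ lies between $1/(d+1)$ and $1/d$, by part (ii). We do not claim that the exponent in the almost-everywhere statement is optimal.

When the cliques are distinct and $\maxJ\geq2$, we have $d+1\leq\maxJ$. Thus the main conclusion of \cite{kmr}, a polynomial rate governed by the size of the cliques, holds for the distance to the limit on every pattern at almost every slack. The deterioration of the exponent with $d$ is caused by the cycles: under the RIP, our proof gives an exponent independent of $d$ (Remark~\ref{rem:rip}).

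\subsubsection{Absence of rates at a prescribed slack}

\begin{theorem}\label{thm:slow}
Fix a pattern without the RIP, and let $(\rho_r)$ be any sequence of positive numbers tending to $0$. There is a problem on this pattern, with $D\leq n+7$, such that
\[\lim_{r\to\infty}\lbq(r,0)=f_{\min}(0)\qquad\text{and}\qquad f_{\min}(0)-\lbp(r,0)\geq\rho_r\quad\text{for all large }r.\]
\end{theorem}

These problems have irrational coefficients. Rational coefficients do not help, already on the pattern
\begin{equation}\label{eq:diamond}
\{1,2\},\ \{1,3\},\ \{2,3\},\ \{1,4\},\ \{2,4\}.
\end{equation}

\begin{theorem}\label{thm:universal}
There is an algorithm that takes a program enumerating a set $\Xi$ of rational numbers in $[0,1]$ and returns constraints with rational coefficients on the pattern \eqref{eq:diamond} such that, for $f=2x_1$,
\[f_{\min}(0)=1\qquad\text{and}\qquad\floc(0)=\sup(\Xi\cup\{0\}).\]
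\end{theorem}

A real number is \emph{left-computable} if it is the supremum of a computably enumerable set of rationals. Some of these numbers are not computable.

\begin{corollary}\label{cor:undecidable}
Consider problems with rational coefficients on the pattern \eqref{eq:diamond}, at $t=0$.
\begin{enumerate}[label=(\roman*)]
\item The limits of the sparse hierarchy are exactly the left-computable real numbers.
\item It is undecidable whether a polynomial that is strictly positive on the feasible set belongs to $\mathcal Q^0_{r,1}+\dots+\mathcal Q^0_{r,5}$ for some $r$. No computable function of the data bounds the least such $r$ when it exists.
\item For every computable nonincreasing sequence of rationals $\rho_r\in(0,1]$ tending to $0$, there is a problem with $\lbq(r,0)\to f_{\min}(0)$ and $f_{\min}(0)-\lbp(r,0)\geq\rho_r$ for all $r$.
\end{enumerate}
\end{corollary}

The proofs are in Sections~\ref{sec:slowproof} and~\ref{sec:universalproof}.

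\paragraph{Discussion.}
Corollary~\ref{cor:rates}(iii) and Theorem~\ref{thm:slow} form a dichotomy. Either a pattern has the RIP and every problem on it converges at a polynomial rate, or it admits arbitrarily slow convergence to the true minimum.

Under the RIP and with rational data, the limit is an algebraic number that can be computed exactly. Merging \eqref{eq:diamond} into the two cliques $\{1,2,3\}$ and $\{1,2,4\}$ puts us in that case. Without the merge, no algorithm can tell the limit $0$ from the limit $1$, so no stopping rule can guarantee that the hierarchy is near its limit. Corollary~\ref{cor:undecidable}(i) resembles the description by Hochman and Meyerovitch \cite{hochman} of the entropies of multidimensional shifts of finite type, although the proofs are unrelated. We do not know whether undecidability already occurs on the triangle $\{1,2\},\{1,3\},\{2,3\}$.

\paragraph{Organization of the paper.}
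As in \cite{grimm,kmr}, the upper bound comes from splitting $f-\lambda$ into local nonnegative pieces and replacing the functions exchanged between cliques by polynomials. Without the RIP these functions are not given by partial minimization, and they can be exponentially large. Section~\ref{sec:kernel} builds a kernel whose tails are small enough to absorb this. Section~\ref{sec:measures} obtains the splitting from a linear program and studies a family of examples based on rotations. Section~\ref{sec:proofs} proves the theorems and ends with an auxiliary lemma on unions of segments.

\section{A sum-of-squares kernel on a grid}\label{sec:kernel}

Fix $m\in\N$ and $s>0$ such that $1/s\geq4$ is an integer. Put
\[\Gamma=s\Z\cap[-1,1],\qquad M=|\Gamma|=\frac2s+1,\qquad\eta=16Me^{-m/M}.\]
Our kernel is built from a Chebyshev needle polynomial; see \cite{slotlaurent} for the use of needles in polynomial optimization, and \cite{gribling} for SOS approximation kernels on the box.

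\begin{lemma}\label{lem:needle}
There are univariate SOS polynomials $k_y$, $y\in\Gamma$, of degree at most $4m$, such that on $[-1,1]$
\[1-\eta\leq P(x)\coloneqq\sum_{y\in\Gamma}k_y(x)\leq1\qquad\text{and}\qquad(x-y)^2k_y(x)\leq4s^2k_y(x)+4\eta.\]
\end{lemma}

\begin{proof}
Let $q(u)=T_m(1+(s^2-u^2)/8)$. For $s\leq|u|\leq4$ we have $|q(u)|\leq1$. For $|u|\leq s/2$, the inequality $T_m(1+a)\geq\frac12(1+\sqrt{2a})^m$ gives
\[q(u)\geq\tfrac12(1+\sqrt3\,s/4)^m\geq\tfrac12e^{ms/3}.\]
Hence $\kappa=q^2/\int_{-4}^4q^2$ satisfies
\[\int_{s\leq|u|\leq4}\kappa(u)\,du\leq\frac{32}s\,e^{-2ms/3}\leq\eta .\]
Let $I_y$ be the interval of points of $[-2,2]$ whose nearest point in $\Gamma$ is $y$, and set $k_y(x)=\int_{I_y}\kappa(x-z)\,dz$. This polynomial is nonnegative on $\R$, so it is SOS.

Let $x\in[-1,1]$. Then $P(x)$ is the integral of $\kappa$ over $[x-2,x+2]$, an interval containing $[-s,s]$ and contained in $[-4,4]$. This proves the first claim. The second is clear if $|x-y|\leq2s$. Otherwise $|x-z|\geq s$ for all $z\in I_y$, so $k_y(x)\leq\eta$, while $(x-y)^2\leq4$.
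\end{proof}

For $J\subseteq\{1,\dots,n\}$, $y\in\Gamma^J$ and $u\colon\Gamma^J\to\R$, define
\[K_y(x)=\prod_{i\in J}k_{y_i}(x_i),\qquad P_J(x)=\prod_{i\in J}P(x_i)=\sum_{y\in\Gamma^J}K_y(x),\qquad\K_Ju=\sum_{y\in\Gamma^J}u(y)K_y .\]
In particular, $\K_\emptyset$ is the identity on constants. For fixed $J$, write $p\preceq p'$ if
\[p'-p=\sigma_0+\sum_{i\in J}\sigma_i(1-x_i^2)\]
with SOS polynomials $\sigma_i$ in $x_J$. Such relations can be added, and multiplied by SOS polynomials.

\begin{proposition}\label{prop:kernel}
Let $p\in\R[x_J]$ have degree at most $D$. The following relations hold, with all terms of degree at most $2D+8m|J|$.
\begin{enumerate}[label=P\arabic*.,ref=P\arabic*]
\item\label{P1} For $y\in\Gamma^J$, $\ \pm K_y\,(p-p(y))\preceq L(p)\,(2sK_y+\eta/s)$.
\item\label{P2} If $p(0)=0$, then $\pm(p-\K_Jp)\preceq L(p)\,(2s+M^{|J|+1}\eta)$.
\item\label{P3} If $J'\subseteq J$ and $u\colon\Gamma^{J'}\to\R$ is also regarded as a function on $\Gamma^J$, then $\pm(\K_{J'}u-\K_Ju)\preceq|J|\,\eta\max|u|$.
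\end{enumerate}
\end{proposition}

\begin{proof}
By the Markov--Luk\'acs theorem, a univariate polynomial of degree at most $2e$ that is nonnegative on $[-1,1]$ equals $\sigma_0+\sigma_1(1-x^2)$, with SOS multipliers and terms of degree at most $2e$. So the inequalities of Lemma~\ref{lem:needle} hold for $\preceq$, as do $k_y\preceq1$ and $(1-P)^2\preceq\eta^2$. Replacing one factor at a time, we see that any product of polynomials $k_{y_i}(x_i)$ or $P(x_i)$ in distinct variables is $\preceq1$. In the same way $x^{2I}\preceq1$. In particular,
\begin{equation}\label{eq:secondmoment}
(x_i-y_i)^2K_y\preceq4s^2K_y+4\eta .
\end{equation}

By telescoping, $x^I-y^I$ is a sum of $|I|$ terms $\gamma\,(x_i-y_i)x^{I'}$ with $|\gamma|\leq1$ and $|I'|<|I|$. Completing a square gives
\[\pm(x_i-y_i)x^{I'}\preceq\frac{(x_i-y_i)^2}{4s}+sx^{2I'}\preceq\frac{(x_i-y_i)^2}{4s}+s.\]
Multiply by $K_y$, apply \eqref{eq:secondmoment} and sum over the terms. This proves \ref{P1}.

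Next we use the identity
\begin{equation}\label{eq:telescope}
1-P_J=\sum_{i\in J}(1-P(x_i))\prod_{i'\in J,\ i'<i}P(x_{i'}).
\end{equation}
Applied to $J\setminus J'$, it gives $0\preceq1-P_{J\setminus J'}\preceq|J|\eta$. Since
\[\K_{J'}u-\K_Ju=\sum_{y\in\Gamma^{J'}}u(y)K_y\,(1-P_{J\setminus J'})\]
and $P_{J'}\preceq1$, we obtain \ref{P3}.

Finally,
\[\pm x^I(1-P(x_i))\preceq\frac\eta2x^{2I}+\frac{(1-P(x_i))^2}{2\eta}\preceq\eta,\]
so \eqref{eq:telescope} gives $\pm p\,(1-P_J)\preceq L(p)|J|\eta$ when $p(0)=0$. Write
\[p-\K_Jp=\sum_{y\in\Gamma^J}K_y\,(p-p(y))+p\,(1-P_J).\]
Now \ref{P2} follows from \ref{P1}, $P_J\preceq 1$, and $M^{|J|}/s+|J|\leq M^{|J|+1}$.

Every term used above has degree at most $2D+4m(|J|+1)$, which gives the stated degree bound.
\end{proof}

\section{Locally consistent measures}\label{sec:measures}

\begin{lemma}\label{lem:duality}
If $\deg f_j\leq2r$ for all $j$, then $\lbp(r,t)$ is at most the cost of any family that is consistent up to degree $2r$. The inequalities \eqref{eq:chain} hold. The function $\floc$ is nonincreasing and right-continuous, and $|\floc(t)-f(0)|\leq F$.
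\end{lemma}

\begin{proof}
The moments of the family define a linear functional on the span of the monomials of degree at most $2r$ whose variables lie in a common clique. Applying it to $f-\lambda=h_1+\dots+h_\ell$, where $h_j\geq0$ on $S_j^t$, shows that $\lambda$ is at most the cost. Since $\lbp$ is nondecreasing in $r$, this gives the middle inequality in \eqref{eq:chain}. The first one is trivial, and Dirac measures give the last one.

Monotonicity and the bound on $\floc$ are clear. If $t_k\downarrow t$, optimal families for the slacks $t_k$ have a weakly convergent subsequence. Its limit is consistent and is supported on $\bigcap_kS_j^{t_k}=S_j^t$. This proves right-continuity.
\end{proof}

The next lemma replaces the decomposition lemmas of \cite{grimm,kmr}.

\begin{lemma}\label{lem:lp}
Let $\Gamma$ and $M$ be as in Section~\ref{sec:kernel}. Assume that $f_j(0)=0$ for all $j$, and let $t'\geq\Lambda s$. Put
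\[N=\ell^2M^d,\qquad U=N\ell^{N/2}F.\]
There are numbers $\lambda_j$ and functions $u_{jk}=-u_{kj}\colon\Gamma^{J_j\cap J_k}\to\R$, $j\neq k$, all bounded by $U$ in absolute value, such that $\sum_j\lambda_j\geq\floc(t')$ and
\[H_j\coloneqq f_j-\lambda_j-\sum_{k\neq j}u_{jk}\geq0\quad\text{on }\Gamma^{J_j}\cap S_j^{t'}.\]
\end{lemma}

\begin{proof}
Minimize the cost over the consistent families supported on the sets $\Gamma^{J_j}\cap S_j^{t'}$. This is a linear program in standard form. It is feasible, because rounding a point that is feasible for the slack $0$ to $\Gamma^n$ changes each constraint by at most $\Lambda s$. Its value is at least $\floc(t')$.

The program has one normalization equation for each $j$, and one equation for each pair $j<k$ and each point of $\Gamma^{J_j\cap J_k}$. This makes at most $N$ equations. Each column of its matrix has at most $\ell$ nonzero entries, all equal to $\pm1$. The dual program maximizes $\sum_j\lambda_j$ subject to the stated inequalities.

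Discard redundant equations, giving them the multiplier $0$, and take an optimal basis. It is a nonsingular integer matrix of order at most $N$. By Cramer's rule and Hadamard's inequality, the entries of its inverse are at most $\ell^{N/2}$ in absolute value. The entries of the cost vector are at most $F$ in absolute value, so the associated optimal dual solution is bounded by $U$.
\end{proof}

On a cycle of cliques, consistency amounts to invariance under a dynamical system, and sparse certificates become the auxiliary functions used to bound time averages \cite{tobasco}. We will use rotations of the circle. For $0<\alpha<1$, let
\[R_\alpha=\{(x,y)\in[0,1]^2:y-x\in\{\alpha,\alpha-1\}\},\qquad\varphi(x)=5x^4-3x^2 .\]

\begin{lemma}\label{lem:rotation}
\begin{enumerate}[label=(\roman*)]
\item If $\alpha$ is irrational and $\pi$ is a finite measure on $R_\alpha$ with equal marginals, then $\int\varphi(x)\,d\pi=0$.
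\item Let $a=p/q\in(0,1)$ be rational and let $r\in\N$. For every $\alpha$ close enough to $a$, there is a probability measure $\pi$ on $R_\alpha$ whose two marginals have the same moments up to degree $2r$ and such that $\int\varphi(x)\,d\pi\leq-1/(3q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The image of the common marginal in $\R/\Z$ is invariant under an irrational rotation. So the marginal is a multiple of Lebesgue measure, and $\int_0^1\varphi=0$.

(ii) Let $\Psi(x,y)=(y^i-x^i)_{i=1}^{2r}$. We claim that $0$ is an interior point of the convex hull of $\Psi(R_a)$. Otherwise some nonconstant polynomial $u$ satisfies $u(y)\geq u(x)$ on $R_a$. Since rotations preserve Lebesgue measure, this forces $u(x+a)=u(x)$ on $[0,1-a]$, which is impossible. The set $R_\alpha$ depends continuously on $\alpha$ in the Hausdorff metric. Hence the convex hull of $\Psi(R_\alpha)$ contains a fixed ball around $0$ for all $\alpha$ near $a$.

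The uniform measure on the $q$ points $(i/q,((i+p)\bmod q)/q)\in R_a$, $0\leq i<q$, integrates $\Psi$ to $0$. It integrates $\varphi(x)$ to
\[\frac1q\sum_{i=0}^{q-1}\varphi\Big(\frac iq\Big)=-\frac1q+\frac7{6q^2}-\frac1{6q^4}\leq-\frac5{12q}.\]
Move its atoms to nearest points of $R_\alpha$. Both integrals change by $o(1)$ as $\alpha\to a$. By the previous paragraph, mixing in a suitable probability measure on $R_\alpha$ with weight $o(1)$ restores $\int\Psi=0$. Since $5/12>1/3$, the claim follows.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upperproof}

\emph{Overview.} We apply the kernel to the functions of Lemma~\ref{lem:lp}. They have size $\exp(O(M^d))$, while the tails of the kernel have size about $\exp(-m/M)$. Balancing the two gives $m\approx M^{d+1}$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Subtracting constants, we may assume that $f_j(0)=0$ for all $j$. Let $1/s=\lceil4\Lambda/\varepsilon\rceil$, so that $9\leq M\leq11\Lambda/\varepsilon$. Apply Lemma~\ref{lem:lp} with $t'=t+\varepsilon$, and take
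\[m=(\ell+\maxJ)NM.\]
By assumption $2r\geq2D+8m\maxJ$. For fixed $j$, we now write $p\preceq p'$ for $p'-p\in\mathcal Q^t_{r,j}$. The relations of Proposition~\ref{prop:kernel}, with $J=J_j$, hold in this sense.

Let $y\in\Gamma^{J_j}\setminus S_j^{t+\varepsilon}$, so that $g(y)+t<-\varepsilon$ for some $g\in\mathbf g_j$. Since $K_y$ is SOS, \ref{P1} gives
\[0\preceq K_y\,(g+t)=K_y\,(g(y)+t)+K_y\,(g-g(y))\preceq-\varepsilon K_y+\Lambda(2sK_y+\eta/s).\]
As $\varepsilon\geq4\Lambda s$, it follows that
\[K_y\preceq\frac{\eta}{2s^2}\leq\frac{M^2\eta}8.\]
At the other points of $\Gamma^{J_j}$ we have $H_j(y)\geq0$. At every point of $\Gamma^{J_j}$ we have $|H_j(y)|\leq F+\ell U\leq2\ell U$. Therefore
\begin{equation}\label{eq:KH}
\K_{J_j}H_j\succeq-\tfrac14\ell UM^{\maxJ+2}\eta .
\end{equation}

Define
\[h_j=f_j-\lambda_j-\sum_{k\neq j}\K_{J_j\cap J_k}u_{jk}.\]
Since $u_{jk}=-u_{kj}$, we have $\sum_jh_j=f-\sum_j\lambda_j$ exactly. Moreover,
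\[h_j=\K_{J_j}H_j+(f_j-\K_{J_j}f_j)-(\K_\emptyset\lambda_j-\K_{J_j}\lambda_j)-\sum_{k\neq j}(\K_{J_j\cap J_k}u_{jk}-\K_{J_j}u_{jk}).\]
By \eqref{eq:KH}, \ref{P2} and \ref{P3},
\[h_j\succeq-2sL(f_j)-\eta\big(\tfrac14\ell UM^{\maxJ+2}+FM^{\maxJ+1}+\ell\maxJ U\big)\succeq-2sL(f_j)-\ell UM^{\maxJ+2}\eta .\]
Summing over $j$ yields
\begin{equation}\label{eq:almostfinal}
\lbq(r,t)\geq\floc(t+\varepsilon)-2sF-\ell^2UM^{\maxJ+2}\eta .
\end{equation}
Since $N\geq9\ell^2\geq36$, we have $16\ell^2N\leq2N^2\leq\ell^{N/2}$. Since $\log M\leq M/4\leq N/16$, we have $M^{\maxJ+4}\leq e^{\maxJ N}$. The last term of \eqref{eq:almostfinal} is thus
\[16\ell^2N\ell^{N/2}M^{\maxJ+3}e^{-(\ell+\maxJ)N}F\leq\frac FM\leq sF.\]
The theorem follows because $3s\leq\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
For $r\geq C+D$ let $\varepsilon_r=(C/(r-D))^{1/(d+1)}\leq 1$. By Theorem~\ref{thm:upper} and \eqref{eq:chain},
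\[0\leq\floc(t)-\lbq(r,t)\leq\floc(t)-\floc(t+\varepsilon_r)+F\varepsilon_r .\]
Convergence follows from the right-continuity of $\floc$. The right-hand side is $O(\varepsilon_r)$ wherever the monotone function $\floc$ is differentiable, which proves (i).

For (ii), the function $\lbq(r,\cdot)$ is monotone, hence measurable, and
\[\int_0^1\big(\floc(t)-\floc(t+\varepsilon_r)\big)\,dt=\int_0^{\varepsilon_r}\floc-\int_1^{1+\varepsilon_r}\floc\leq2F\varepsilon_r .\]

Under the RIP, $\floc=f_{\min}$ is a right-continuous semialgebraic function of $t$. So $f_{\min}(t)-f_{\min}(t+\varepsilon)=O(\varepsilon^\theta)$ for some $\theta>0$, which proves (iii).
\end{proof}

\begin{remark}\label{rem:rip}
Under the RIP, Lemma~\ref{lem:lp} holds with $U=3\ell F$, by the elimination argument of \cite{grimm}. Add $2F$ to $f_j$ at the grid points outside $S_j^{t'}$. The sum of the resulting functions is at least $f_{\min}(t')$ on $\Gamma^n$. For $j=\ell,\dots,2$, minimize the $j$-th function over the variables that occur in no earlier clique, and transfer this partial minimum to an earlier clique containing its variables. Finally let $\lambda_1$ be the minimum of the first function, and let the other $\lambda_j$ be $0$. With this $U$, the choice $m=O(M\log M)$ suffices in \eqref{eq:almostfinal}, so $r=O(\varepsilon^{-1}\log\varepsilon^{-1})$ suffices as $\varepsilon\to0$, whatever $d$ is.
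\end{remark}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:sharpproof}

\emph{Overview.} We encode a counter with $d$ digits in base $1/h$ that loses half of its mass at each step. When it reaches zero, it places a variable $z$ in a forbidden interval of length $2h$. A consistent family therefore cannot run the counter, even with a slack proportional to $h$. However, the mass that reaches zero is about $2^{-h^{-d}}$, and polynomials need degree about $h^{-d}/h$ to detect so small a mass in so short an interval.

\paragraph{The problem.}
Let $0<h\leq1/4$. To \emph{mirror} two blocks of variables $X,X'$ of equal size means to add two new blocks $V,V'$ and the four cliques $(X,V)$, $(V,X')$, $(X,V')$, $(V',X')$, with the respective constraints
\[V=X,\qquad X'=V,\qquad V'=X,\qquad X'=-V'.\]

The \emph{main clique} consists of blocks $X,X',Y$ of size $d$, variables $b,\sigma,z,c_1,\dots,c_{d-1}$, and pairs $Z_i=(w_i,\tau_i)$ for $2\leq i\leq d$. With the constants $c_0=1$ and $c_d=0$, its constraints are
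\begin{gather}
b^2=b,\quad c_i^2=c_i,\quad\sigma^2=1,\quad X'=\sigma Y,\quad(1-b)X\leq0,\label{eq:c1}\\
b\,(Y_i-X_i+hc_{i-1}-c_i)=0\qquad(1\leq i\leq d),\label{eq:c2}\\
\pm bz\leq Y_1+\dots+Y_d,\label{eq:c3}\\
b\,(w_i-X_i')=0,\quad b\,(\tau_i-h\sigma)=0\qquad(2\leq i\leq d).\label{eq:c4}
\end{gather}
The \emph{gap clique} is $(z,v)$, with the constraint $zv\geq h$.

For $2\leq i\leq d$, the $i$-th \emph{grid clique} consists of $Z_i$, two further pairs $Z_i',W_i$, and variables $b_i,\sigma_i$. Its constraints are
\begin{equation}\label{eq:c5}
b_i^2=b_i,\quad\sigma_i^2=1,\quad Z_i'=\sigma_iW_i,\quad(1-b_i)w_i\leq0,\quad b_i\big(W_i-(2w_i-1,2\tau_i)\big)=0 .
\end{equation}
Its role is to prevent the slack from accumulating in the $i$-th digit.

Finally, we mirror $X,X'$ and each pair $Z_i,Z_i'$, and we set $f=-X_1^2$. The pattern has $5d+1$ cliques, the largest of size $6d$, and overlap $d$. The constraints have degree at most two, and $\Lambda\leq d+8$. The point with $\sigma=\sigma_i=z=v=1$ and all other coordinates $0$ is feasible.

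\medskip
Below, implied constants depend only on $d$. Call sets $A_j\subseteq S_j^t$ \emph{compatible} if $A_j$ and $A_k$ have the same projection on $J_j\cap J_k$ for all $j,k$. The supports of a consistent family are compatible, because the support of a marginal of a compactly supported measure is the projection of its support.

\begin{lemma}\label{lem:sound}
There is $\gamma>0$, depending only on $d$, such that if $t\leq\gamma h$ and the sets $A_j$ are compatible, then $X=O(t)$ on the set of the main clique.
\end{lemma}

\begin{proof}
Write $[X]$ for the common projection of the sets on a block $X$. Following the two paths of a mirror, we see that
\begin{equation}\label{eq:mirror}
\text{if }a\in[X]\cup[X'],\text{ then both }a\text{ and }-a\text{ lie within }4t\text{ of }[X]
\end{equation}
in the maximum norm, and likewise for $Z_i,Z_i'$.

The variables $b,b_i,c_i$ lie within $2t$ of $\{0,1\}$, and $\sigma,\sigma_i$ lie within $t$ of $\{-1,1\}$. Call a point of the main clique \emph{active} if $b$ is near $1$, and a point of a grid clique active if $b_i$ is near $1$. At an active point, the equations that carry the factor $b$ or $b_i$ hold without this factor, up to $2t$. A point with some $X_i>2t$, or respectively with $w_i>2t$, is active.

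Let $k$ be the integer with $2^{-k}\leq h<2^{1-k}$.

\emph{Step 1: if $(w,\tau)\in[Z_i]$ and $|\tau|\geq3h/4$, then $w$ is within $O(t)$ of $2^{-k}\Z$.}
Let $E=\{(|w|,|\tau|):(w,\tau)\in[Z_i]\}$. Suppose that $(w,\tau)\in E$ and $w>6t$. By \eqref{eq:mirror}, the set of the grid clique has a point with $Z_i$ within $4t$ of $(w,\pm\tau)$, and this point is active. By \eqref{eq:c5} and \eqref{eq:mirror}, $E$ then contains a point
\[(|2w-1|,2\tau)+O(t).\]
Starting from $(w^{(0)},\tau^{(0)})\in E$ with $\tau^{(0)}\geq3h/4$, repeat this as long as $w^{(p)}>6t$. For small $\gamma$,
\[1\geq\tau^{(p)}\geq2^p(\tau^{(0)}-O(t))>2^{p-1}h,\]
so the process stops at some $p\leq k$, with $w^{(p)}\leq6t$. Going backwards, $w^{(e-1)}=(1\pm w^{(e)})/2+O(t)$. Earlier errors are halved at each step, so they sum to $O(t)$, and $w^{(0)}$ is within $O(t)$ of $2^{-p}\Z$.

\emph{Step 2: the set of the main clique has no active point.}
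Consider an active point. By \eqref{eq:c1}, \eqref{eq:c4} and Step 1, each $Y_i$ with $i\geq2$ is within $O(t)$ of a unique $\widehat Y_i\in2^{-k}\Z$. Attach to the point the vector
\[\Phi=(\widehat Y_d,\dots,\widehat Y_2,\lfloor2Y_1/h\rfloor),\]
which can take only finitely many values.

The gap clique gives $|z|\geq h-t$, so by \eqref{eq:c3} some $Y_i$ is at least $h/(2d)$. Since $X'=\pm Y+O(t)$, \eqref{eq:mirror} provides a second point of the set, whose coordinates we mark with a star, such that $X^*=Y+O(t)$. This point is again active. Let $e\in\{1,\dots,d\}$ be the largest index for which $c^*_{e-1}$ is near $1$. By \eqref{eq:c2},
\[Y_e^*=Y_e-h+O(t)\qquad\text{and}\qquad Y_i^*=Y_i+O(t)\quad\text{for }i>e .\]
For small $\gamma$, the vector $\Phi^*$ is thus lexicographically smaller than $\Phi$. Starting from an active point with the least $\Phi$, we get a contradiction.

Consequently $X\leq2t$ at every point, and \eqref{eq:mirror} gives $X\geq-6t$.
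\end{proof}

\begin{lemma}\label{lem:witness}
Let $h=1/B$ with $B=2^k\geq4$, and let $1\leq r\leq B^{d+1}/9$. There is a family on the sets $S_j^0$ that is consistent up to degree $2r$ and has cost at most $-1/4$.
\end{lemma}

\begin{proof}
We describe the measures as laws of random variables. If two mirrored blocks have the same law, and this law is symmetric under negation, then the four cliques of the mirror obviously carry consistent measures with these marginals. So we only treat the other cliques.

\emph{The counter.} Let $G=\{0,h,\dots,1-h\}^d$ and $N=B^d$. Label $X\in G$ by the integer $\sum_iB^iX_i\in\{0,\dots,N-1\}$. Define a Markov chain $X\mapsto X'$ on $G\cup(-G)$ as follows.
\begin{itemize}
\item If $X\in G\setminus\{0\}$, let $b=1$, let $Y\in G$ be the predecessor of $X$, and let the $c_i$ be the borrows of this subtraction in base $B$.
\item Otherwise let $b=c_1=\dots=c_{d-1}=0$ and $Y=(1-h,\dots,1-h)$.
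\end{itemize}
In both cases $X'=\sigma Y$, with an independent uniform sign $\sigma$. Then \eqref{eq:c1} and \eqref{eq:c2} hold.

Give $X$ a stationary law. This law is symmetric, so $\P(b=0)\geq1/2$. The cost is
\[-\mathbb E X_1^2=-\mathbb EY_1^2\leq-\tfrac12(1-h)^2<-\tfrac14.\]
For the labels $0\leq a\leq N-2$ we have $\P(Y=a)=\P(X=a+1)=\frac12\P(Y=a+1)$. Hence
\[p_0\coloneqq\P(Y=0)\leq2^{1-N}.\]

\emph{The grids.} For $i\geq2$, define a Markov chain $Z_i\mapsto Z_i'$ on the finite set of pairs $(w,\tau)$ with $|\tau|\in\{h,2h,4h,\dots,1\}$, $w\in\tau\Z$ and $|w|<1$.
\begin{itemize}
\item If $w>0$, let $b_i=1$ and $W_i=(2w-1,2\tau)$.
\item Otherwise let $b_i=0$ and $W_i=(y,h)$, where $y$ is drawn from the law of $Y_i$ given $b=1$.
\end{itemize}
Let $Z_i'=\sigma_iW_i$, with an independent uniform sign $\sigma_i$. A stationary law $\zeta_i$ yields a measure on the grid clique satisfying \eqref{eq:c5}.

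Again $\zeta_i$ is symmetric, so $\P(b_i=0)\geq1/2$. Therefore $\zeta_i\geq\frac12\zeta_i'$, where $\zeta_i'$ is the law of $\sigma\cdot(Y_i,h)$ given $b=1$. In the main clique, set $Z_i=\sigma\cdot(Y_i,h)$ when $b=1$. When $b=0$, draw $Z_i$ from the normalization of $\zeta_i-\P(b=1)\zeta_i'\geq0$. Then \eqref{eq:c4} holds and $Z_i$ has law $\zeta_i$.

\emph{The gap.} Let $E=\{h\leq|z|\leq1\}$, and let $u$ be a polynomial of degree at most $2r$ with $|u|\leq1$ on $E$. Its even part is a polynomial of degree at most $r$ in $z^2$, bounded by $1$ for $z^2\in[h^2,1]$. By the extremal property of Chebyshev polynomials,
\[|u(0)|\leq T_r\Big(\frac{1+h^2}{1-h^2}\Big)\leq\Big(\frac{1+h}{1-h}\Big)^r\leq e^{3hr}\leq e^{N/3}\leq2^{N-2}.\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on $E$, of total variation $\|\omega\|\leq2^{N-2}$, with the same moments as $\delta_0$ up to degree $2r$.

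In the main clique, let $z=0$ if $Y=0$, let $z=h$ if $b=1$ and $Y\neq0$, and draw $z$ from $|\omega|/\|\omega\|$ if $b=0$. Then \eqref{eq:c3} holds, and the law $\pi$ of $z$ satisfies
\[\pi-p_0\delta_0\geq\frac{|\omega|}{2\|\omega\|}\geq p_0|\omega| .\]
So $\pi-p_0\delta_0+p_0\omega$ is a probability measure on $E$ with the same moments as $\pi$ up to degree $2r$. Use it as the law of $z$ in the gap clique, with $v=\operatorname{sign}z$. All the other marginals agree exactly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Given $r$, let $B\geq4$ be the least power of two with $B^{d+1}\geq9r$, and put $h_r=1/B$. Then $h_r\geq r^{-1/(d+1)}/12$.

(i) Take $h=h_r$. By Lemmas~\ref{lem:witness} and~\ref{lem:duality}, $\lbp(r,t)\leq-1/4$ for all $t\geq0$. By Lemma~\ref{lem:sound}, $\floc(t)\geq-O(t^2)$ for $t\leq\gamma h_r$. This gives $\floc(0)=f_{\min}(0)=0$, and also $\floc(t)\geq-1/8$ on the required range if $c$ is small enough.

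(ii) Choose $e\in\N$ with $(1+1/e)/(d+1)\leq\beta$. Add one new variable $\theta$ to every clique, substitute $h=\theta^{2e}/4$ in the constraints, and take $f=-\theta^2X_1^2$. The overlap is now $d+1$.

Let $t>0$ and take a consistent family. For each fixed $\theta$, the slices of its supports are compatible. Thus at every point of the support of the main clique, either $X=O(t)$ or $\theta^{2e}/4<t/\gamma$. Hence $\floc(t)\geq-O(t^{1/e})$ for $t\leq1$.

On the other hand, fixing $\theta^{2e}=4h_r$ in Lemma~\ref{lem:witness} gives $\lbp(r,t)\leq-h_r^{1/e}/4$ for $r\geq2$. So the difference is at least $h_r^{1/e}/8$ for $0<t\leq c'h_r$, with $c'>0$ independent of $r$. Its integral is at least $c'h_r^{1+1/e}/8\geq c\,r^{-\beta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:slow}}\label{sec:slowproof}

\emph{Overview.} A rotation by a Liouville number looks periodic to polynomials up to a very high degree. We interlace two such rotations so as to cover every degree, and then embed them in the given pattern. The reduction to two kinds of minimal patterns is the one used in database theory, for instance in \cite{atserias}.

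\begin{proof}[Proof of Theorem \ref{thm:slow}]
\emph{Step 1: two rotations.} Let $I_{-1}=I_0=[1/3,2/3]$. For $k\geq1$ we choose:
\begin{itemize}
\item a rational number $a_k$ in the interior of $I_{k-2}$, with denominator $q_k$;
\item an integer $r_k$, larger than the previous ones, such that $2\rho_r\leq1/(3q_k)$ for all $r\geq r_k$;
\item a closed interval $I_k\subset I_{k-2}$ of positive length that contains no rational with denominator at most $k$, and is so close to $a_k$ that Lemma~\ref{lem:rotation}(ii), with $a=a_k$ and $r=r_{k+1}$, applies to every $\alpha\in I_k$.
\end{itemize}
The choices are made in the order $a_1,r_1,a_2,r_2,I_1,a_3,r_3,I_2,\dots$ Take $\alpha$ in the intersection of the intervals with odd index, and $\alpha'$ in the intersection of those with even index. Both numbers are irrational. Set
\[R=R_\alpha\cup(-R_{\alpha'})\cup\{(0,0)\}.\]
This set lies on at most five parallel lines, and the construction in Lemma~\ref{lem:segments} describes it by constraints of degree at most $10$. It has two properties.
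\begin{enumerate}[label=R\arabic*.,ref=R\arabic*]
\item\label{R1} Every finite measure $\pi$ on $R$ with equal marginals satisfies $\int\varphi(x)\,d\pi=0$.
\item\label{R2} For every $r\geq r_1$ there is a probability measure $\pi$ on $R$ whose marginals have the same moments up to degree $2r$, with $\int\varphi(x)\,d\pi\leq-2\rho_r$.
\end{enumerate}
For \ref{R1}, the marginals of the restriction of $\pi$ to $R_\alpha$ agree on $(0,1]$ and have the same mass, so they are equal. The same is true for $-R_{\alpha'}$. Since $\varphi$ is even and $\varphi(0)=0$, Lemma~\ref{lem:rotation}(i) gives the claim. For \ref{R2}, choose $k$ with $r_k\leq r\leq r_{k+1}$, and use $R_\alpha$ or $-R_{\alpha'}$ according to the parity of $k$.

\emph{Step 2: minimal patterns.} Join two indices by an edge when they lie in a common clique. By \cite{bfmy}, the RIP holds if and only if this graph is chordal and the vertex set of each of its complete subgraphs lies in some $J_j$. Take a chordless cycle of length at least four, or a minimal complete subgraph that lies in no $J_j$. After renumbering, we obtain a set $W=\{1,\dots,m\}$ such that the maximal sets among the $J_j\cap W$ are either
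\begin{enumerate}[label=(\alph*)]
\item the edges of the cycle $1,2,\dots,m$, with $m\geq3$; or
\item all the subsets of $W$ of size $m-1$, with $m\geq4$.
\end{enumerate}
It suffices to treat these two patterns. Indeed, give $J_j$ the constraints of $J_j\cap W$ if this set is maximal, and none otherwise. A consistent family on the original pattern restricts to one on the maximal sets. Conversely, a family on the maximal sets that is consistent up to degree $2r$ extends to the original pattern, by taking marginals and setting the variables outside $W$ equal to $0$.

In both constructions below, the origin is feasible and $f$ vanishes there. We show that every consistent family has cost $0$, and that for large $r$ some family that is consistent up to degree $2r$ has cost at most $-\rho_r$. The theorem then follows from Corollary~\ref{cor:rates} and Lemma~\ref{lem:duality}. Throughout, $\pi$ is the measure of \ref{R2} and $\mu$ is its first marginal.

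\emph{Case (a).} Impose $(x_1,x_2)\in R$, impose equality of the two variables on every other edge, and let $f=\varphi(x_1)$. In a consistent family all the variables have the same law, so the cost is $0$ by \ref{R1}. The measure $\pi$ on the first edge, together with the diagonal image of $\mu$ on the other edges, is consistent up to degree $2r$ and has cost at most $-2\rho_r$.

\emph{Case (b).} Let $w=x_4\cdots x_m$. Take the constraints of case (a) for the triangle $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, multiply them by $1+w$, and assign those of the edge $\{i,j\}$ to the clique $\{i,j,4,\dots,m\}$. The other cliques get no constraints. Let $f=(1+w)\varphi(x_1)$.

Given a consistent family, weight the measures of these three cliques by $1+w\geq0$ and project them to the edges of the triangle. Any two of the three cliques share $x_4,\dots,x_m$. So the resulting finite measures have matching marginals, and they satisfy the constraints of the triangle. By \ref{R1}, the cost is $0$.

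For the other direction, let $\pi_{12}=\pi$, and let $\pi_{13}$ and $\pi_{23}$ be the diagonal image of $\mu$. Let $\chi_\pm$ be the uniform measure on the sign vectors $(x_4,\dots,x_m)$ with $w=\pm1$. On the clique $\{i,j,4,\dots,m\}$ take
\[\tfrac13\,\pi_{ij}\otimes\chi_++\tfrac23\,\mu\otimes\mu\otimes\chi_- ,\]
which satisfies the constraints. On a clique omitting some $x_k$ with $k\geq4$, give $(x_1,x_2,x_3)$ the law
\[\tfrac13(\pi_{12}\otimes\mu+\pi_{13}\otimes\mu+\pi_{23}\otimes\mu),\]
where in each product $\mu$ is placed on the remaining variable, and let the other variables be independent uniform signs.

Up to degree $2r$, all the one-variable marginals of the $\pi_{ij}$ have the moments of $\mu$. Hence two cliques of the first kind agree up to that degree. Two cliques of the second kind agree exactly. When one coordinate is deleted, both $\chi_+$ and $\chi_-$ become uniform. So a clique of the first kind and one of the second both induce on their intersection the moments of $\frac13\pi_{ij}+\frac23\mu\otimes\mu$ times independent uniform signs. The cost is $\frac23\int\varphi\,d\mu\leq-\rho_r$.
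\end{proof}

\subsection{Proof of Theorem \ref{thm:universal}}\label{sec:universalproof}

\emph{Overview.} We write a linear equation for a measure whose atoms are the Taylor coefficients of a rational function. Questions about the signs of such coefficients are classically related to Hilbert's tenth problem \cite{salomaa}. One cycle of the pattern then makes copies of the unknowns, and the other one enforces the equation.

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Let $\xi=\sup(\Xi\cup\{0\})$.

\emph{Step 1: an equation for a measure.} The Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich} states that every computably enumerable set is, effectively, a projection of the set of nonnegative integer zeros of an integer polynomial. So we can compute a polynomial $H$ with integer coefficients in $I=(i_1,\dots,i_k)$ such that a pair $(i_1,i_2)$ extends to a zero of $H$ in $\N_0^k$ exactly when $i_1+i_2>0$ and $i_1/(i_1+i_2)\in\Xi$. For real $a,b\geq0$, following a device of Putnam, set
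\[w_I=a\,i_2+b\,i_1\,(H(I)^2-1).\]
If $H(I)\neq0$, then $w_I\geq0$. If $H(I)=0$, then $w_I=a(i_1+i_2)-(a+b)i_1$. Hence
\begin{equation}\label{eq:threshold}
w_I\geq0\text{ for all }I\in\N_0^k\quad\Longleftrightarrow\quad a\geq\xi\,(a+b).
\end{equation}
Since $\sum_ii^e(z/2)^i=(z\frac d{dz})^e\frac2{2-z}$, we can compute $N_1,N_2\in\Z[z_1,\dots,z_k]$ and $e\in\N$ such that
\[\sum_Iw_I2^{-|I|}z^I=\frac{aN_1(z)+bN_2(z)}{Q(z)},\qquad Q(z)=\prod_{j=1}^k(2-z_j)^e .\]

Let $p=(p_1,\dots,p_k)$ list distinct primes. Let $\mathbf T_j$ be the push-forward under $u\mapsto u/p_j$, acting on finite signed measures on $[0,1]$. These operators commute and have norm $1$, so $Q(\mathbf T)$ is invertible. Therefore the equation
\begin{equation}\label{eq:measure}
Q(\mathbf T)\,\nu=N_1(\mathbf T)(a\delta_1)+N_2(\mathbf T)(b\delta_1)
\end{equation}
has the unique solution
\[\nu=\sum_Iw_I2^{-|I|}\delta_{p^{-I}}.\]
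The points $p^{-I}$ are distinct, so by \eqref{eq:threshold} we have $\nu\geq0$ if and only if $a\geq\xi(a+b)$. Evaluating the series at $z=(1,\dots,1)$, where $Q=1$, shows that the mass of $\nu$ is a linear form in $(a,b)$ with integer coefficients. Evaluating it at $z_j=1/p_j$ shows that the first moment of $\nu$ is a linear form with rational coefficients.

\emph{Step 2: placing the terms.} Expand \eqref{eq:measure}, repeat terms according to their integer coefficients, and move the negative ones to the other side. The equation becomes
\begin{equation}\label{eq:sides}
\sum_{\tau\in\mathcal L}(\phi_\tau)_*\nu_\tau=\sum_{\tau\in\mathcal R}(\phi_\tau)_*\nu_\tau .
\end{equation}
Here each $\phi_\tau$ is division by a positive integer. Each $\nu_\tau$ is one of the three unknowns $\nu$, $a\delta_1$, $b\delta_1$, which we call the \emph{type} of the term $\tau$. Its domain $D_\tau$ is $[0,1]$ for the first type and $\{1\}$ for the other two.

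Choose injective affine maps $\iota_\tau$ with rational coefficients such that the sets $\iota_\tau(D_\tau)$ are disjoint and lie in $[-1,-1/2]$. When \eqref{eq:sides} holds, the measure $\sum_\tau(\iota_\tau)_*\nu_\tau$ has mass $m_1a+m_2b$ and first moment $e_1a+e_2b$, with computable integers $m_i$ and rationals $e_i$.

For a large integer $m_0$, choose $m_0-m_1\geq2$ points with sum $m_0/2-e_1$ and $m_0-m_2\geq2$ points with sum $-e_2$. We take them all rational, distinct, and in $(-1/2,1)\setminus\{1/2\}$. This is possible because the required means tend to $1/2$ and to $0$. Regard these points as the images $\iota_\tau(1)$ of \emph{extra} terms, of types $a\delta_1$ and $b\delta_1$ respectively, that belong to neither side of \eqref{eq:sides}. With them included, whenever \eqref{eq:sides} holds,
\begin{equation}\label{eq:mass}
\sum_\tau(\iota_\tau)_*\nu_\tau\quad\text{has mass }m_0(a+b)\text{ and first moment }m_0a/2 .
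\end{equation}

\emph{Step 3: the constraints.} Let $\tau\mapsto\tau^+$ permute the terms of each type cyclically. It has no fixed point, since every type has at least two terms. Let $R$ consist of $(1/2,1/2)$ and the pairs $(\iota_\tau(u),\iota_{\tau^+}(u))$ with $u\in D_\tau$.

Let $R'$ consist of the pairs $(x,x)$ where $x$ is $1/2$ or an extra point, and of the pairs $(\iota_\tau(u),\iota_{\tau'}(u'))$ where $\tau$ and $\tau'$ are on opposite sides of \eqref{eq:sides}, $u\in D_\tau$, $u'\in D_{\tau'}$ and $\phi_\tau(u)=\phi_{\tau'}(u')$.

Both sets are finite unions of points and segments with rational endpoints. Using Lemma~\ref{lem:segments}, impose on the five cliques
\[x_1=x_2,\qquad(x_1,x_3)\in R,\qquad x_2=x_3,\qquad(x_1,x_4)\in R',\qquad x_2=x_4 .\]
The set $R$ meets the diagonal only at $(1/2,1/2)$. So the only feasible point is $(1/2,\dots,1/2)$, and $f_{\min}(0)=1$.

In a consistent family the four variables have a common law $\mu$. A probability measure $\mu$ arises in this way exactly when it has a coupling with itself supported on $R$ and another one supported on $R'$. Since $R$ is the graph of a map, the first coupling exists if and only if $\mu$ is invariant under this map, that is,
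\[\mu=c\,\delta_{1/2}+\sum_\tau(\iota_\tau)_*\nu_\tau\]
for some measure $\nu\geq0$ and numbers $a,b,c\geq0$.

For such a $\mu$, let $\mu_{\mathcal L}$ and $\mu_{\mathcal R}$ be the parts belonging to the two sides, and let $\phi$ equal $\phi_\tau\circ\iota_\tau^{-1}$ on $\iota_\tau(D_\tau)$. Then \eqref{eq:sides} reads $\phi_*\mu_{\mathcal L}=\phi_*\mu_{\mathcal R}$. A self-coupling of $\mu$ on $R'$ restricts to a coupling of $\mu_{\mathcal L}$ and $\mu_{\mathcal R}$ under which $\phi$ takes equal values, so it implies \eqref{eq:sides}. Conversely, if \eqref{eq:sides} holds, couple $\mu_{\mathcal L}$ and $\mu_{\mathcal R}$ independently given the value of $\phi$, add the transposed coupling, and put the remaining atoms on the diagonal. This is a self-coupling of $\mu$ on $R'$.

By Step 1 and \eqref{eq:mass}, the possible laws $\mu$ are thus parametrized by the numbers $a,b,c\geq0$ with
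\[c+m_0(a+b)=1\qquad\text{and}\qquad a\geq\xi(a+b).\]
The cost is $c+m_0a$. It is at least $c+\xi(1-c)\geq\xi$, with equality for $c=0$ and $a=\xi/m_0$. So $\floc(0)=\xi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:undecidable}]
For rational data, rational $\lambda$ and fixed $r$, the statements $f-\lambda\in\sum_j\mathcal Q^0_{r,j}$ and $\lbp(r,0)\leq\lambda$ are first-order statements over the reals. By Tarski's theorem they are decidable.

(i) It follows that the limit $\sup_r\lbq(r,0)$ is left-computable. Conversely, Theorem~\ref{thm:universal} and Corollary~\ref{cor:rates} produce every left-computable number in $[0,1]$, and we may add an integer to $f$.

(ii) Given a Turing machine, let $\Xi=\{1\}$ if it halts and $\Xi=\emptyset$ otherwise. The polynomial $f-1/2$ equals $1/2$ on the feasible set. The limit of the hierarchy is $1$ in the first case and $0$ in the second, so $f-1/2$ has a sparse certificate if and only if the machine halts. A computable bound on $r$ would make this decidable.

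(iii) By Kleene's recursion theorem, there is a program that first computes the problem which Theorem~\ref{thm:universal} assigns to this very program, and then does the following for $r=1,2,\dots$ It outputs $1-\rho_r$, decides whether $\lbp(r,0)\leq1-\rho_r$, and stops if the answer is negative. If it stopped at stage $r$, we would have $\floc(0)=1-\rho_r<\lbp(r,0)$, contradicting \eqref{eq:chain}. So it never stops. Hence $\lbp(r,0)\leq1-\rho_r$ for all $r$, while $\floc(0)=\sup_r(1-\rho_r)=1=f_{\min}(0)$.
\end{proof}

\subsection{A lemma on unions of segments}

\begin{lemma}\label{lem:segments}
A finite union $R\subset\R^2$ of points and closed segments is the solution set of finitely many non-strict polynomial inequalities. If the points and endpoints are rational, inequalities with rational coefficients can be computed from them.
\end{lemma}

\begin{proof}
Cover $R$ by distinct lines $\{l_i=0\}$, $1\leq i\leq k$. The intersection of $R$ with the $i$-th line is a finite union of points and closed intervals, so on that line it is given by a single inequality $q_i\geq0$. Impose
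\[\prod_il_i=0\qquad\text{and}\qquad q_i\prod_{j\neq i}l_j^2\geq0\quad(1\leq i\leq k).\]
The solution set is $R$ together with the crossing points of the lines. Remove each crossing point $v\notin R$ by an inequality $\|x-v\|^2\geq\gamma$, with a small rational $\gamma>0$.
\end{proof}

\end{document}
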